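# The Pivot Cost of Solving Linear Arithmetic Constraints Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplex-based decision procedure of Rueß and Shankar receives inequalities one at a time and pivots after each one to restore a feasible tableau. We determine how small the total number of these pivots can be made by a choice of pivot rule. For $m$ inequalities in a fixed number $d\ge4$ of variables, the best deterministic rule makes $\Theta(m^{2-1/\lfloor d/2\rfloor})$ of them in the worst case. The lower bound allows the rule unlimited computation on all the data received so far, and it is attained on satisfiable inputs with $O(\log m)$-bit coefficients. We also give a randomized rule that makes only $O(m)$ such pivots in expectation on any input fixed in advance, provided that the variables are bounded at the outset or that the rule may decline an unbounded direction. This bound is optimal as well.

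## 1 Introduction

An arithmetic solver inside a theorem prover is given a stream of assertions, and it must have a model or a contradiction ready after each one. Rueß and Shankar [14], extending the method of Nelson [13], do this by maintaining a feasible simplex tableau. When a new inequality is false in the current model, their procedure *addineq* pivots the tableau until it becomes true. They design their inference rules to save pivots, but give no bound on the number of pivots needed for a whole stream.

We ask how far this number can be reduced if the pivot rule is replaced by an arbitrary one. For $m$ inequalities in a fixed number $d\ge4$ of variables, we prove the following.

1. Every deterministic rule can be forced to make $\Omega(m^{2-1/\lfloor d/2\rfloor})$ pivots. With four variables, this is already $\Omega(\sqrt m)$ per assertion.
2. The rule that handles each assertion by a shortest pivot sequence matches this bound up to a constant factor.
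3. A randomized rule makes $O(m)$ pivots in expectation on each input fixed in advance. This requires bounded variables, or the removal of one side condition from *addineq*.

We count the pivots that restore feasibility, and not those spent on detecting implied equalities. The lower bound is a statement about the inference system of [14]. It uses the fact that the new row takes no part in the ratio test.

**Related Work.** Lower bounds for the simplex method usually concern one linear program and a restricted rule. Amenta and Ziegler [3] show that several classical rules take $\Theta(m^{\lfloor d/2\rfloor})$ pivots on deformed products of polygons. Disser, Loho, Maat, and Mosis [6] treat whole classes of rules, defined by the information they may use. Adler, Karp, and Shamir [1] analyze methods that add constraints one by one, but on random inputs. Other costs of cutting a convex set online have also been studied, namely the changes to the graph of a three-dimensional polyhedron [2] and the Euclidean movement of a point that must stay feasible [4]. The Simplify prover [5] uses Nelson's tableau. The solver of Dutertre and de Moura [7] passes through infeasible tableaux and lies outside our model.

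Our upper bounds borrow three ideas. Counting the facets that can be reached by short paths is due to Kalai and Kleitman [10]. Recursing on a random one of these facets is due to Kalai [9]. Counting vertices by the faces on which they are optimal is the argument behind McMullen's upper bound theorem [12]. Kalai's algorithm returns to vertices seen earlier, which is impossible here because they may have been cut off. Linear bounds in fixed dimension are known for undirected paths in a single polytope [11], and for the random edge rule on particular four-dimensional polytopes [8].

Our lower bound differs from those above in that the rule is unrestricted and nothing about the current linear program is hidden from it. The hard inputs even have derivations with $O(m)$ pivots. The whole loss comes from not knowing the later assertions. Our upper bounds apply to a polyhedron that changes as the path is followed, and they need no nondegeneracy assumption.

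## 2 Preliminaries

An *input* is a sequence of assertions $a_1\ge0,\dots,a_m\ge0$, where the $a_t$ are rational affine expressions in $d$ variables. Constants in asymptotic notation may depend on $d$.

We recall how [14] processes an assertion. If it still contains an unrestricted variable after substitution, **AddIneqR** solves for that variable. Otherwise it has the form
$$a=|a|+\sum_v\kappa(a,v)\,v,$$
where $v$ ranges over the independent slack variables, and the constant $|a|$ is the value of $a$ in the current model. We call $v$ *improving* if $\kappa(a,v)>0$.

While $|a|<0$, the procedure reports a contradiction if no variable is improving. Otherwise it makes a *step* on an improving variable $v$, as described in [14, Section 4].

- If $v$ is bounded in the tableau, **Pivot** exchanges it with a dependent variable that attains the minimum ratio among the rows already present.
- If $v$ is unbounded, **Unbounded** exchanges it with the slack variable of $a$. This completes the assertion.

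Once $|a|\ge0$, the row is discarded as redundant (**Minimize**), added (**FeasibleNonzero**), or found to imply new equalities (**FeasibleZero**).

*Example 1.* After $x\ge0$ and $5-x\ge0$, the model is $x=0$. The assertion $x-1\ge0$ causes one **Pivot**, after which the model is $x=5$. A pivot thus crosses a whole edge of the old polyhedron.

A *pivot rule* chooses the improving variable and breaks ties in the ratio test. It may depend in any way on the assertions received so far and on its earlier choices. The *cost* of a run is its number of steps. The additional pivots that [14] uses to detect equalities occur only when a row is accepted with $|a|=0$. They are not counted, and there are none on our hard inputs.

In [14], a side condition gives **Unbounded** precedence over **Pivot**. We let the rule choose any improving variable, and say in Theorem 1 where this matters. The two conventions agree once the polyhedron is bounded.

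For the upper bounds, we remove degeneracy. Given affine functions $c_1,\dots,c_m$ on a space of dimension $d$, let $P_t=\{c_1\ge0,\dots,c_t\ge0\}$. A *simple instance* consists of such functions and a starting vertex of some $P_{t_0}$, where exactly $d$ of the $m$ functions vanish at each vertex of each $P_t$ with $t\ge t_0$. The assertions after $t_0$ are processed in order. We identify a vertex with the set of its $d$ vanishing indices, and call this set a *basis*.

**Proposition 1.** *Every input splits into at most $2d+1$ epochs with the following property. Under lexicographic tie-breaking, the steps of an epoch are the steps of a run on a simple instance with at most $m$ functions and dimension at most $d$. This instance depends only on the input and on the tableau at the start of the epoch.*

*Proof.* End an epoch at each application of **AddIneqR** or **FeasibleZero**. The first applies when the rank of the linear parts increases. The second applies when the solution set drops in dimension, because implied equalities are kept explicit [14, Propositions 10 and 12]. Each therefore applies at most $d$ times.

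Within an epoch, delete the variables known to be zero and use the remaining independent variables of the initial tableau as coordinates. Number these first, then the dependent variables, then the later assertions in order. Add $\varepsilon^{m+1-i}$ to the $i$th function, for a sufficiently small $\varepsilon>0$. Comparisons are then lexicographic and require no knowledge of $m$ or $\varepsilon$.

Each function has its own power of $\varepsilon$, so the instance is simple. The initial basis is feasible because its perturbations are the smallest. A new function has the largest perturbation so far, so its perturbed value is negative exactly when $|a|<0$. The coefficients $\kappa$ are unchanged, and a row of minimum perturbed ratio has minimum ratio. Finally, a discarded row is positive on the whole perturbed polyhedron and affects no step. ■

## 3 The Cost of Online Processing

**Theorem 1.** *Fix $d\ge4$ and let $s=\lfloor d/2\rfloor$.*

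1. *For every deterministic pivot rule and every sufficiently large $m$, there is a satisfiable input of at most $m$ assertions, with $O(\log m)$-bit coefficients, whose cost is $\Omega(m^{2-1/s})$.*
2. *Some deterministic rule has cost $O(m^{2-1/s})$ on every input of $m$ assertions.*
3. *Some randomized rule has expected cost at most $2^{O(d^2)}m$ on every fixed input of $m$ assertions. Some inputs have cost $\Omega(m)$ under every rule.*

*If* **Unbounded** *has precedence, the same statements hold, with the upper bound in part 3 restricted to inputs that begin with a lower and an upper bound on each variable.*

*Proof.* Part 1 is Proposition 3, with one variable left unused when $d$ is odd. The upper bounds follow by applying Propositions 6 and 7 to each epoch of Proposition 1. The linear lower bound is Example 2.

The precedence of **Unbounded** plays no role in the lower bounds, where no improving variable is ever unbounded. It can only shorten the pivot sequence for a single assertion, and the proof of Proposition 7 bounds each such sequence from an arbitrary starting basis. After the first $2d$ assertions of an input that begins by bounding its variables, **Unbounded** never applies. ■

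The adversary in part 1 needs to see only the current model after each assertion. Its bound therefore also holds for randomized rules when the client chooses assertions after looking at the models.

## 4 Steering the Tableau

A client can move the model along an edge of its choice by slightly tightening one inequality. We express this as a game, so that the small changes can afterwards be ignored.

Let $A$ be a finite set of affine functions on $\mathbb Q^d$ whose nonnegativity defines a bounded polytope. A vertex is *clean* if exactly $d$ members of $A$ vanish there. Two distinct clean vertices are *adjacent* if they share $d-1$ vanishing members, in which case they are the ends of an edge. A *position* consists of $A$ and a token on a clean vertex. The client has two operations.

- **Move.** Move the token to an adjacent clean vertex.
- **Cut.** Add to $A$ a function $a$ that is positive somewhere on the polytope. While $a$ is negative at the token, an opponent moves the token along an edge of the old polytope on which $a$ increases. The cut is allowed only if every vertex that can be visited in this way, including the first and the last, is clean and has $a\ne0$.

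**Proposition 2.** *Suppose that a strategy for the client makes at most $m$ operations, and that all its functions have integer coefficients of absolute value at most $M$. Then it can be played against addineq with any pivot rule, using one assertion for each initial function and one for each operation. Every edge traversed by the opponent is a* **Pivot** *step. The resulting input is satisfiable and has $O(\log(mM))$-bit coefficients.*

*Proof.* Put $\Delta=d!\,M^d$ and $\gamma=1/(2(d+1)m\Delta^2)$. Assert the initial functions, beginning with the $d$ that vanish at the token. This causes no steps. For a cut, assert $a\ge0$. If the $t$th operation is a move along the edge that leaves $b=0$, assert $b\ge t\gamma$.

For $b\in A$, let $o_b\in[0,m\gamma]$ be the largest lower bound asserted for $b$ so far. For a clean vertex $p$ with vanishing set $B$, let $\tilde p$ be the point where $b=o_b$ for all $b\in B$. Each function $a$ of the strategy can be written as
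$$a=a(p)+\sum_{b\in B}\kappa_b\,b .$$
By Cramer's rule, each $\kappa_b$ has absolute value at most $\Delta$, and $a(p)$ is either zero or has absolute value at least $1/\Delta$. Since $(d\Delta+1)m\gamma<1/\Delta$, we obtain
$$a(p)\ne0,\quad 0\le o\le m\gamma\quad\Longrightarrow\quad a(\tilde p)-o\text{ has the sign of }a(p).\tag{1}$$
Thus $\tilde p$ is a vertex of the asserted system at which exactly $d$ assertions are tight. Adjacent clean vertices give the two ends of an edge of that system.

We maintain the invariant that the model is $\tilde p$ when the token is at $p$. The row for a move is $(o_b-t\gamma)+w$, where $w$ is the slack variable of $b\ge o_b$. Its constant is negative and $w$ is its only improving variable. The pivot is therefore forced, and it follows the chosen edge. By (1), the assertion holds strictly at the other end.

For a cut, (1) shows that the procedure makes a step exactly when $a$ is negative at the token. The improving variables correspond to the edges on which $a$ increases, so each step is a valid choice for the opponent.

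Every row is accepted with a positive constant. In particular, a discarded row is positive on the whole polyhedron and has no effect on later steps. ■

## 5 Forcing Long Pivot Sequences

We use a product of $s\ge2$ polygons in $d=2s$ variables. Its graph is a grid, from which one inequality can remove a ball. The client repeatedly brings the token to the center of an unused ball and removes that ball. The main task is to reach the next center in a constant number of operations.

Define
$$\ell_j(x,y)=y-(2j+1)x+j(j+1)\quad(0\le j<n),\qquad \ell_n(x,y)=nx-y .$$
Then $\ell_j(i,i^2)=(i-j)(i-j-1)$ for $j<n$. The inequalities $\ell_j\ge0$ describe the polygon with vertices $(i,i^2)$ for $0\le i\le n$.

*Example 2.* After $\ell_0\ge0,\dots,\ell_n\ge0$, the model is $(1,1)$. The assertion $x\ge n-3/2$ then takes $n-2$ steps under every rule.

For an integer $r\ge3$, put
$$k=r^{s-1},\qquad n=4kr,\qquad \xi=\frac1{4s^2n^2},\qquad \zeta=\frac{\xi}{2n^2}.$$
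The variables are $x_i,y_i$ for $1\le i\le s$. The *polygon functions* are $\ell_j(x_i,y_i)-o_{ij}$. The *offsets* $o_{ij}$ start at zero and will be multiples of $\xi$ no larger than $\bar o=1/(8sn)$.

A *grid point* is an element $z$ of $\{1,\dots,n-1\}^s$. Let $p(z)$ be the point at which, in each factor $i$, the polygon functions numbered $z_i-1$ and $z_i$ vanish. If their offsets are $o$ and $o'$, then
$$x_i=z_i+\tfrac12(o-o'),\qquad y_i=z_i^2+o'+\tfrac12(2z_i+1)(o-o').$$
Consider a function $\pm y_i+\alpha x_i+\beta$ with $-2n\le\alpha\le2n$. Its values at $p(z)$ and at $(z_i,z_i^2)$ differ by at most
$$(2n+1)\,\bar o\le\frac3{8s}.\tag{2}$$
In particular, all the other polygon functions are positive at $p(z)$.

The *centers* are the $r^s$ points $c\in\{2k,6k,\dots,(4r-2)k\}^s$. For a center $c$, let
$$b_c=\sum_{i=1}^s\,(y_i-2c_ix_i+c_i^2)-k^2+\tfrac12 .$$
By (2), $b_c(p(z))$ is within $3/8$ of $\|z-c\|^2-k^2+\frac12$. It is therefore negative if $\|z-c\|<k$, and positive otherwise.

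A position is *regular* if $A$ consists of the polygon functions, the functions $b_c$ for some set of *used* centers, and further functions that are positive on the whole product of the polygons. A grid point is *alive* if its distance from every used center is at least $k$. In a regular position, $p(z)$ is clean whenever $z$ is alive, and alive grid neighbors give adjacent vertices. We write $e_i$ for the $i$th unit vector.

The next lemma creates a temporary edge across a polygon, uses it, and erases it.

**Lemma 1.** *Let the position be regular, with the token at $p(z)$. Suppose that $z'$ differs from $z$ exactly in coordinate $i$, that $h\ne i$, and that $z$, $z'$, $z\pm e_i$, $z'\pm e_i$, and $z'+e_h$ are alive. Then seven operations lead to a regular position with the token at $p(z')$, the same used centers, and one offset increased by $\xi$.*

*Proof.* Let $\alpha<\beta$ be the numbers $z_i,z'_i$ in increasing order, and put
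$$\lambda=\tfrac12-\bigl(y_i-(\alpha+\beta)x_i+\alpha\beta\bigr).$$
At $(j,j^2)$ its value is $\frac12-(j-\alpha)(j-\beta)$. By (2), $\lambda$ is positive at $p(z)$ and $p(z')$, and negative at their outer neighbors, whose $i$th grid coordinates are $\alpha-1$ and $\beta+1$. Let $q$ and $q'$ be its zeros on the edges from $p(z)$ and $p(z')$ to these neighbors.

Let $g$ be the polygon function numbered $z_h-1$ in factor $h$. It vanishes on both edges. Cut with $g'=g+\zeta\lambda$. This function is positive at $p(z)$, $p(z')$, and $p(z'+e_h)$, so these vertices stay clean and the token stays in place.

At $q$, the vanishing functions are $g'$ and the $d-1$ functions of its edge. Their linear parts are independent, because $g'$ is not constant on that edge. Hence $q$ is a clean vertex adjacent to $p(z)$. Likewise, $q'$ is a clean vertex adjacent to $p(z')$. The vertices $q$ and $q'$ share $g'$ and the $d-2$ functions from the factors other than $i$, so they are adjacent too. Make the four moves
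$$p(z)\to q\to q'\to p(z')\to p(z'+e_h).$$

Now cut with $g-\xi$, which is positive at the token. It replaces $g$ as a polygon function. On the product we have $0\le x_i\le n$ and $0\le y_i\le n^2$, so $\lambda>-2n^2$. On the new product, therefore, $g\ge\xi>0$ and $g'>\xi-2n^2\zeta=0$. The position is regular again. A last move takes the token to the new vertex $p(z')$. ■

We call these seven operations a *jump*.

**Proposition 3.** *For $s\ge2$ and $r\ge3$, a client can force any pivot rule to make at least $r^{2s-1}$ steps, using at most $16sr^s$ assertions in $2s$ variables. The assertions are jointly satisfiable and have $O(\log r)$-bit coefficients.*

*Proof.* Start with the polygon functions and the token at $p(2,\dots,2)$. Play one round for each center $c$. At the start of a round, the token is at some $p(z)$ with $z_1=2$ and $2\le z_i\le n-2$ for all $i$. Every grid point with first coordinate at most $3$ is always alive, since $2k-3\ge k$. A round has four parts, in which jumps of length zero are omitted.

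1. For $i=2,\dots,s$, jump in coordinate $i$ to the value $c_i$, with $h=1$. All the points required by Lemma 1 have first coordinate at most $3$.
2. Jump in coordinate $1$ to $c$, with $h=2$. The center and its neighbors are alive because distinct centers are at least $4k$ apart.
3. Cut with $b_c$. Before the cut, every integer point at distance less than $k+1$ from $c$ is an alive grid point. For $\|z-c\|<k$, the $2s$ edges at $p(z)$ therefore lead to the clean vertices $p(z\pm e_i)$, and the cut is allowed. The opponent traverses at least $k$ edges and stops at some $p(z)$ with $k\le\|z-c\|<k+1$. All coordinates of $z$ lie in $[k,n-k]$.
4. Choose $\sigma=\pm1$ with $\sigma(z_1-c_1)\ge0$. The points $z$, $z+\sigma e_1$, and $z+2\sigma e_1$ are grid points whose distance from $c$ is between $k$ and $k+3$, so they are alive. Move to $p(z+\sigma e_1)$, and jump in coordinate $1$ to the value $2$, with $h=2$.

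There are at most $(s+1)r^s\le sn/2$ jumps, so no offset exceeds $sn\xi/2=\bar o$. The number of initial functions and operations is at most
$$s(n+1)+(7s+9)r^s\le16sr^s .$$
The opponent traverses at least $kr^s=r^{2s-1}$ edges. After multiplication by $2/\zeta$, every function has integer coefficients bounded by a polynomial in $n$. Proposition 2 completes the proof. ■

Taking $r=\lfloor(m/16s)^{1/s}\rfloor$ gives the bound $\Omega(m^{2-1/s})$.

## 6 Randomized Pivoting

Fix a simple instance of dimension $d$. The *expiry* of a basis $B$ is $\delta(B)=(t,c_t(B))$, where $t$ is the first index with $c_t(B)<0$. If there is no such index, then $\delta(B)=\infty$. Expiries are ordered lexicographically. The procedure stays at $B$ until assertion $t$ arrives, and the improving elements of $B$ are those for $c_t$. Every step strictly increases the expiry.

For $I\subseteq B$, we call $B$ *$I$-final* if $\delta(B)=\infty$ or if no element of $B-I$ is improving.

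**Proposition 4.** *An $I$-final basis has the largest expiry among all bases that contain $I$.*

*Proof.* Let $B$ be $I$-final with $\delta(B)=(t,c_t(B))$. The tableau at $B$ shows that $c_t\le c_t(B)<0$ on the face of $P_{t-1}$ where the functions in $I$ vanish. A basis containing $I$ either lies in this face or violates an earlier assertion. In both cases its expiry is at most $\delta(B)$. ■

We would like to stay on a hyperplane that survives for a long time, but we cannot know which ones do. The procedure *escape* in Figure 1 instead moves to a hyperplane that is unlikely to belong to any given small set. It uses the constants
$$\eta_e=\tfrac14\,16^{e-d},\qquad C_0=0,\qquad C_e=4(6C_{e-1}+1)/\eta_e .$$
We write $C=C_d=2^{O(d^2)}$.

> $\mathit{escape}(I,n)$, where the current basis $B$ contains $I$ and $e=d-|I|$.
>
> If $e=0$, return *final*. Otherwise let $T$ be the least power of two with $T\ge2n/\eta_e$. Draw $\theta$ uniformly from $\{1,\dots,T\}$, set $W=0$, and repeat the following.
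>
> 1. If $B$ is $I$-final, return *final*. Otherwise choose any $g\in B-I$ and set $w=1$.
> 2. Call $\mathit{escape}(I\cup\{g\},2w)$. If the result is *final*, go to line 3. Otherwise replace $g$ by the result and double $w$. Then return $g$ if $w=T$, and repeat line 2 if $w<T$.
> 3. Add $w$ to $W$. If $W\ge\theta$, return $g$.
> 4. If $B$ is $I$-final, return *final*. Otherwise make a step on an improving element of $B-I$.

**Fig. 1.** The *escape* procedure. Free choices are resolved by least index.

The procedure is online. To test whether $B$ is $I$-final, it waits for an assertion that is false at $B$ and reads the signs of its coefficients. If none arrives, no further step is made.

**Proposition 5.** *A call $\mathit{escape}(I,n)$ makes at most $C_en$ steps and keeps $I$ in the basis. It either returns* final *at an $I$-final basis, or returns an element of the current basis outside $I$. For every fixed set $X$ of at most $n$ indices, it returns an element of $X$ with probability at most $\eta_e$.*

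*Proof.* We use induction on $e$. The case $e=0$ is immediate, as are the claims that $I$ is kept and that the result has the stated form. Let $e\ge1$ and $\eta'=\eta_{e-1}$.

Call one pass through lines 1 and 2 a *climb*. A climb is *complete* if it reaches line 3. Its *weight* and *summit* are then the values of $w$ and $g$. Consider the *long run*, obtained by using $\theta=T$ with the same random choices in the recursive calls. The actual run is an initial part of the long run, and $\theta$ is independent of the long run.

The second arguments of the calls in a complete climb of weight $w$ sum to less than $4w$. In any climb they sum to less than $2T$. The climbs before the last have total weight less than $T$. Hence the second arguments of all the calls made in line 2 of the long run sum to less than $6T$. Line 4 makes at most $T$ steps. Since $T<4n/\eta_e$, the number of steps is at most $(6C_{e-1}+1)T\le C_en$.

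A call with second argument $T$ either ends the run or completes a climb of weight $T/2$. There are thus at most two such calls. By induction, an element of $X$ is returned in line 2 with probability at most $2\eta'$.

Given the long run, the actual run stops in line 3 of a particular climb of weight $w$ with probability at most $w/T$. An element of $X$ is therefore returned in line 3 with probability at most $\mathbb E[Y]/T$, where $Y$ is the total weight of the complete climbs of the long run whose summit is in $X$.

To bound $Y$, let $\tau(g)$ be the largest expiry of a basis containing $I\cup\{g\}$. We ignore indices $g$ for which there is no such basis. For a climb that starts at $B$, list the elements $g\in X-I$ with $\tau(g)\ge\delta(B)$ in increasing order of $\tau$, breaking ties by index. Suppose that the climb is completed at $B'$ with weight $w$ and summit $g\in X$. Then $g$ is in the list, and $\tau(g)=\delta(B')$ by Proposition 4. There are two cases.

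- Either $w=1$, or $g$ is not among the first $w$ entries of the list. Then at least $w$ elements of $X$ have their value of $\tau$ in $[\delta(B),\delta(B')]$. These intervals are disjoint for different climbs, because line 4 increases the expiry. Such climbs contribute at most $n$ to $Y$.
- We have $w\ge2$, and $g$ is among the first $w$ entries. Then a call with second argument $w$ returned an element of a set of size at most $w$ that was determined before the call. For each call this has conditional probability at most $\eta'$. Summing over the calls, such climbs contribute at most $6T\eta'$ in expectation.

The total probability is at most $2\eta'+n/T+6\eta'\le8\eta'+\eta_e/2=\eta_e$. ■

**Proposition 6.** *The rule that calls $\mathit{escape}(\emptyset,2^i)$ for $i=0,1,2,\dots$, until the result is* final, *has expected cost at most $6Cm$ on a simple instance.*

*Proof.* At an $\emptyset$-final basis, either all remaining assertions hold or the next false one gives a contradiction. No further step is made. Let $N$ be the least power of two with $N\ge m$. By Proposition 5, with $X$ the set of all indices, each call with $2^i\ge N$ returns *final* with conditional probability at least $3/4$. The expected cost is at most
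$$CN+CN\sum_{j\ge0}2^j4^{-j}=3CN\le6Cm.\qquad■$$

## 7 Deterministic Pivoting

The *shortest-path rule* handles each assertion by a shortest sequence of steps that either completes it or reaches a contradiction. For fixed $d$, breadth-first search finds such a sequence in polynomial time. We charge the steps to the faces that the assertion removes.

Fix a simple instance of dimension $d\ge2$, let $s=\lfloor d/2\rfloor$, and consider an assertion $t$ that is false at the current basis $B_0$. A set $I\subseteq\{1,\dots,t-1\}$ is *killed* if the face of $P_{t-1}$ on which its functions vanish is nonempty and $c_t$ is negative on all of it. Let $K_j(t)$ be the number of killed sets of size $j$. A set is killed at most once during the run, so
$$\sum_tK_j(t)\le m^j.\tag{3}$$

We apply Proposition 5 to the instance truncated after assertion $t$. If $\emptyset$ is killed, it gives a sequence of at most $Cm$ steps to a contradiction, and the run ends. Assume from now on that $\emptyset$ is not killed. Put
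$$\rho=\max\bigl(1,K_1(t),K_2(t)^{1/2},\dots,K_s(t)^{1/s}\bigr),\qquad h=\lceil8d^2\rho\rceil,\qquad D=s(s+1)Ch .$$
Let $k$ be the least number of steps that completes the assertion, and let $S_r$ be the set of bases reachable from $B_0$ in at most $r$ steps. For $r<k$, all of these are vertices of $P_{t-1}$ at which $c_t<0$.

**Lemma 2.** *If $k>D$, then $|S_D|\ge(h/d)^s$.*

*Proof.* For $|I|\le s$, define
$$\mu(I)=\sum_{J\supseteq I,\ |J|\le s,\ J\text{ killed}}h^{|I|-|J|},$$
and call $I$ *light* if $\mu(I)<1$. A light set is not killed. The empty set is light, since $\mu(\emptyset)\le\sum_{j\ge1}(\rho/h)^j<1$. If $I$ is light and $|I|<s$, then
$$\sum_{g\notin I}\mu(I\cup\{g\})\le sh\,\mu(I)<sh .$$
So fewer than $sh$ of the sets $I\cup\{g\}$ fail to be light.

Suppose that such an $I$, of size $j$, is contained in a basis $B\in S_{j(s+1)Ch}$. We find, one at a time, $h$ different indices $g\notin I$ such that $I\cup\{g\}$ is light and is contained in a basis of $S_{(j+1)(s+1)Ch}$. Let $X$ consist of the indices already found and those whose addition to $I$ gives a set that is not light. Run $\mathit{escape}(I,(s+1)h)$ from $B$. It stays in $S_D$, where $c_t<0$. It cannot return *final*, since $I$ would then be killed. With positive probability it returns an index outside $X$, as required.

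Starting from $\emptyset$, this produces $h^s$ different sequences of $s$ indices, each drawn from a basis in $S_D$. One basis accounts for at most $d^s$ sequences. ■

Call a vertex of $P_{t-1}$ *narrow* if $c_t$ is negative there and has at least as many negative as positive coefficients in its tableau.

**Lemma 3.** *There are at most $2s\rho^s$ narrow vertices.*

*Proof.* Choose a linear function $f$ that has no zero coefficient in the tableau of any vertex. Let $B$ be narrow, and let $B^+$ and $B^0$ be the elements of $B$ at which $c_t$ has a positive and a zero coefficient. Choose $\sigma=\pm1$ so that $\sigma f$ has a positive coefficient on at most half of $B^0$. Let $I$ consist of $B^+$ and these elements of $B^0$. Since $B$ is narrow,
$$|I|\le|B^+|+\tfrac12|B^0|\le d/2 .$$
On the face where the functions in $I$ vanish, $B$ is the unique lexicographic maximizer of $(c_t,\sigma f)$. Hence $I$ is killed, and the pair $(I,\sigma)$ determines $B$. There are at most $2\sum_{j=1}^sK_j(t)\le2s\rho^s$ such pairs. ■

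**Proposition 7.** *On a simple instance of dimension $d\ge2$, the shortest-path rule has cost $O(m^{2-1/s}+m\log m)$. In dimension at most one, its cost is at most $m$.*

*Proof.* In dimension at most one, each assertion needs at most one step. For $d\ge2$, we first show that
$$k\le D+1+3d^2\ln m.\tag{4}$$
We may assume that $k>D+1$. Let $N$ be the number of narrow vertices, and let $D\le r\le k-2$. Lemmas 2 and 3 give
$$|S_r|\ge(8d\rho)^s\ge8ds\rho^s\ge2(d+1)N .$$

Let $\mathrm{out}(B)$ and $\mathrm{in}(B)$ count the positive and the negative coefficients of $c_t$ at $B$. Since $r\le k-2$, no step from $S_r$ completes the assertion, so each one follows a bounded edge of $P_{t-1}$. The steps that arrive at a vertex correspond to distinct negative coefficients there. The number of steps that lead out of $S_r$ is therefore at least
$$\sum_{B\in S_r}\bigl(\mathrm{out}(B)-\mathrm{in}(B)\bigr)\ge|S_r|-(d+1)N\ge\tfrac12|S_r| .$$
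At most $d$ of them arrive at any one vertex, so $|S_{r+1}|\ge(1+\frac1{2d})|S_r|$. There are at most $m^d$ bases, and $\ln(1+\frac1{2d})\ge\frac1{3d}$. This proves (4).

By (4), assertion $t$ costs $O\bigl(\log m+\sum_{j\le s}K_j(t)^{1/j}\bigr)$, whatever its starting basis. Concavity and (3) give
$$\sum_tK_j(t)^{1/j}\le m^{1-1/j}\,(m^j)^{1/j}=m^{2-1/j}.$$
Summing over $j\le s$, and adding $Cm$ for a possible contradiction, gives the bound. ■

## 8 Conclusions

For each fixed $d\ge4$, we have determined up to a constant factor the number of feasibility-restoring pivots that the inference system of Rueß and Shankar needs for a stream of $m$ inequalities. It is $\Theta(m^{2-1/\lfloor d/2\rfloor})$ for deterministic rules. It is $\Theta(m)$ for randomized rules on inputs fixed in advance, under the boundedness convention of Theorem 1.

Two questions remain open. For $d=3$, our deterministic bounds are $\Omega(m)$ and $O(m\log m)$. The steering argument also depends on each pivot crossing a whole edge. The rule **EqSwap**, which [14] uses for equalities, can stop on the new hyperplane instead. If *addineq* is given the same option, both upper bounds remain valid, but we do not know whether a superlinear lower bound still holds.
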